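\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem,booktabs}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\E}{\mathbb E}
\newcommand{\Ao}{\mathbf A}
\newcommand{\Mo}{\mathbf M}
\newcommand{\Po}{\mathbf P}
\newcommand{\Qo}{\mathbf Q}
\newcommand{\reg}{\mathcal R}
\newcommand{\fun}{\mathcal F}
\newcommand{\xd}{x^\ddag}
\newcommand{\xo}{x^\circ}
\newcommand{\yd}{y^\delta}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ds}{D^{\rm sym}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
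\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{cond}{Condition}
\numberwithin{equation}{section}
\setlist[enumerate]{topsep=0.5em,itemsep=0em,label=(\arabic*)}

\title{The cost of critical point regularization\\ with smooth non-convex regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Critical point regularization replaces global minimizers of a non-convex Tikhonov functional by points that can be computed. We determine the worst-case, dimension-independent cost of this computation when the linear forward operator and a coercive regularizer with Lipschitz gradient are accessed as black boxes. Assume relative subdifferentiability, the source condition, and a global form of the non-convexity condition of Obmann and Haltmeier. At noise level $\delta$, the rate $\mathcal O(\delta)$ for the discrepancy and the absolute symmetric Bregman distance then costs $\Theta(\delta^{-5/2})$ operator applications for deterministic methods and $\Theta(\delta^{-3/2})$ for randomized ones. Fitting the data within $\mathcal O(\delta)$ while being critical along the null space up to $\eta\le\sqrt\delta$ costs $\Theta(\eta^{-2}\delta^{-1/2})$. Without the last two assumptions it costs $\Theta(\eta^{-2}\delta^{-1})$. We also obtain matching bounds under H\"older source conditions and, under a growth condition, for rates in norm. The lower bounds apply to all black-box methods, whether or not they use a Tikhonov functional. The cost $\delta^{-5/2}$ is attained with a sequential discrepancy principle.
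\end{abstract}

\section{Introduction}

In a linear inverse problem one has to recover a signal $\xd$ from data $\yd$ with $\norm{\Ao\xd-\yd}\le\delta$, where $\Ao\colon\X\to\Y$ has no stable inverse. Tikhonov regularization does this by means of the functional $\frac12\norm{\Ao x-\yd}^2+\al\reg(x)$. Learned regularizers $\reg$ are usually non-convex \cite{nett}, so that global minimizers are out of reach. This has led to a regularization theory for critical points \cite{OH22,SBMS}.

Obmann and Haltmeier \cite{OH23} proved the rate $\mathcal O(\delta)$ for critical points in the absolute symmetric Bregman distance. They used a source condition and an inequality that limits the non-convexity of $\reg$, and they also treated inexact critical points. Their iteration counts, however, require an algorithm that approaches the global minimum. For smooth convex regularizers and an accelerated method they give $\mathcal O(\delta^{-1})$ iterations. A similar count is obtained in \cite{OHeq} for a class of strongly monotone equilibrium methods. In the non-convex case, \cite{OH23} leaves open how long the computation takes, whether inexact solutions can have better rates, and whether Morozov's discrepancy principle can be used.

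In this paper we determine the optimal cost for coercive regularizers with Lipschitz gradient. We count evaluations of the regularizer and applications of $\Ao$ or $\Ao^*$ separately, and we obtain upper and lower bounds that agree up to constants (Theorem~\ref{thm:main}). Under the assumptions of \cite{OH23}, with the non-convexity inequality imposed at all points, the rate $\mathcal O(\delta)$ requires on the order of $\delta^{-2}$ regularizer evaluations and $\delta^{-5/2}$ operator applications if the method is deterministic. Stopping at a random iterate reduces these numbers to $\delta^{-1}$ and $\delta^{-3/2}$, which is again optimal. In every case that we treat, the number of operator applications is the number of regularizer evaluations times the cost of one \emph{linear} Tikhonov solve. Thus warm starts, recycled Krylov spaces and multiplier methods cannot improve the worst-case order. We also show that a sequential discrepancy principle attains the deterministic bound, and that it converges in norm to the set of critical solutions if $\nabla\reg$ is of type $(S_+)$.

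The lower bounds are the main contribution. Such bounds are known for linear equations \cite{Nem}, for convex problems with linear constraints \cite{OX}, and for unconstrained non-convex problems, where a gradient of size $\eta$ costs $\eta^{-2}$ evaluations \cite{CDHS}. The closest results multiply $\eta^{-2}$ by a power of a condition number, for linear constraints \cite{SH,LLX} and for strongly concave min-max problems \cite{LTZJ,ZYGKH}. From these works we take the idea of alternating non-convex gates with long linear chains. For noisy data this idea alone is not sufficient. A signal of size $\eta$ can be faded out along a chain of length $N$ at the price of a discrepancy $\eta/N$. A method may therefore stop inside any chain that is longer than $\eta/\delta$, and for the tolerance $\eta=\delta$ of \cite{OH23} nothing beyond $\eta^{-2}$ results. We overcome this with a capped term in the regularizer that \emph{rewards} violations of the constraint and so removes the premature critical points.

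The upper bounds combine known tools: Chebyshev preconditioning (compare \cite{SH}), the sequential discrepancy principle \cite{AHM} and random stopping \cite{GL}. The exponents $3$ and $5/2$ occur as upper bounds for penalty methods, under different assumptions, in \cite{KMM} and \cite{LMX}. Our result shows in particular that the exponent $3$ of \cite{KMM} cannot be lowered by a bound that is independent of the dimension and of the smallest non-zero singular value.

\paragraph{Outline:}
Section~\ref{sec:background} fixes the assumptions and the cost model and states the main theorem. The methods are analyzed in Section~\ref{sec:upper}, and the lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} discusses the scope of the results.

\section{Background}\label{sec:background}

Let $\X,\Y$ be real Hilbert spaces, let $\Ao\colon\X\to\Y$ be linear and bounded, and let $\reg\colon\X\to[0,\infty)$ be differentiable with gradient $G$. A \emph{problem} is a tuple $(\Ao,\reg,\xd,\yd)$ with $\norm{\Ao\xd-\yd}\le\delta$, where $0<\delta\le1$.

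\subsection{Notation and assumptions}

We use the rescaled Tikhonov functional and the symmetric Bregman distance
\[
\fun_\al(x)=\frac1{2\al}\norm{\Ao x-\yd}^2+\reg(x),\qquad
\Ds(x,z)=\ip{G(x)-G(z),x-z}.
\]
Let $\Po$ be the orthogonal projection onto $\ker(\Ao)$, so that $\norm{\Po G(x)}=\dist(G(x),\ran(\Ao^*))$. A \emph{critical solution} of $\Ao x=y$ is a solution with $\Po G(x)=0$. In the following conditions $c\ge1$ is a fixed constant.

\begin{cond}[Smooth critical point regularization]\label{cond:A}\hfill
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item\label{A1} $\norm{\Ao}\le1$, $\norm{\xd}\le c$, and $G$ is $c$-Lipschitz.
\item\label{A2} $\forall z\in\X\colon\ \reg(z)+\ip{G(z),\xd-z}\le c$.
\item\label{A3} $\forall z\in\X\colon\ \norm{z-\xd}\le\reg(z)+c$.
\end{enumerate}
\end{cond}

Assumption \ref{A2} is the relative subgradient inequality of \cite{OH22} at $\xd$, with $c$ in place of $\reg(\xd)+\phi(\xd)$. Assumption \ref{A3} quantifies coercivity. Note that $\reg(\xd)\le c$. As $\reg\ge0$, we also have $\norm{G(\xd)}^2\le2c\reg(\xd)\le2c^2$. Hence $\reg$ is bounded on bounded sets, with bounds that depend only on $c$ and the radius.

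\begin{cond}[Rates of order $\theta\in(0,1{]}$]\label{cond:B}\hfill
\begin{enumerate}[label=(B\arabic*),leftmargin=3em]
\item\label{B1} $\forall v\in\X\colon\ \abs{\ip{G(\xd),v}}\le c\norm{\Ao v}^\theta\norm{v}^{1-\theta}$.
\item\label{B2} $\forall z\in\X\colon\ \ip{G(z),\xd-z}\le c\norm{\Ao(z-\xd)}^\theta$.
\end{enumerate}
\end{cond}

For $\theta=1$, \ref{B1} is the source condition $G(\xd)=\Ao^*w$ with $\norm w\le c$, and \ref{B2} is the non-convexity condition of \cite{OH23}. There it is required only at certain points with $G(z)\in\ran(\Ao^*)$. We require it everywhere, because iterates need not have this property. This restricts our upper bounds and strengthens our lower bounds. By $\theta=0$ we mean that only Condition~\ref{cond:A} is assumed. Both inequalities then hold automatically with exponent $0$ and constant $2c$.

A small value of $\abs{\Ds(x,\xd)}$ need not imply that $x$ is close to $\xd$. For rates in norm we strengthen \ref{B2}.

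\begin{cond}[Growth of order $q>2$]\label{cond:C}
For all $z\in\X$,
\[
\ip{G(z),z-\xd}\ge c^{-1}\min\{\norm{z-\xd},1\}^q-c\norm{\Ao(z-\xd)}^\theta .
\]
\end{cond}

\subsection{The cost of a method}

\begin{definition}[Method]
A method is given $\X$, $\Y$, $\yd$ and all numerical parameters. It learns about $\Ao$ through \emph{operator calls} $v\mapsto\Ao v$ or $w\mapsto\Ao^*w$, and about $\reg$ through \emph{regularizer calls} $x\mapsto(\reg(x),G(x))$. Each call, and the final output $x\in\X$, is an arbitrary measurable function of the previous answers. For a randomized method it may also depend on a random seed. The method has \emph{budget} $(n_\Ao,n_\reg)$ if it never makes more than $n_\Ao$ operator calls and $n_\reg$ regularizer calls. These numbers are finite and independent of $\X$ and $\Y$.
\end{definition}

For a constant $\tau\ge1$ we consider three tasks.
\begin{enumerate}[label=(T\arabic*),leftmargin=3em]
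\item\label{T1} \emph{Approximate critical solution:} $\norm{\Ao x-\yd}\le\tau\delta$ and $\norm{\Po G(x)}\le\eta$.
\item\label{T2} \emph{Bregman rate:} $\norm{\Ao x-\yd}\le\tau\delta$ and $\abs{\Ds(x,\xd)}\le\tau\delta^\theta$.
\item\label{T3} \emph{Norm rate:} $\norm{x-\xd}\le\tau\delta^{\theta/q}$.
\end{enumerate}
A method \emph{solves} a task if its output has the stated property for every problem that satisfies Conditions~\ref{cond:A} and~\ref{cond:B}, and for \ref{T3} also Condition~\ref{cond:C}. A randomized method has to succeed with probability at least $1/2$ on each such problem. The stopping criterion $\norm{\nabla\fun_\al(x)}\le\eta$ of \cite{OH23} implies $\norm{\Po G(x)}\le\eta$ for any $\al$, and so does $\norm{G(x)+\Ao^*w}\le\eta$ for any multiplier $w$.

We write $\lesssim$, $\gtrsim$, $\asymp$ and $\mathcal O$ for estimates up to constants that depend only on $c,\theta,q,\tau$.

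\begin{theorem}[Optimal cost]\label{thm:main}
Let $\theta\in[0,1]$, with $\theta>0$ for \ref{T2} and \ref{T3}, and let $q>2$. Fix $c\ge c_0$ and $\tau\ge\tau_0$, where $c_0$ depends only on $q$, and $\tau_0$ only on $c,\theta,q$. Let $\delta$ and $\eta\le\delta^{\theta/2}$ be positive and sufficiently small, and define $K$ as follows.
\begin{center}\upshape
\begin{tabular}{llll}
\toprule
task & methods & $K$ & $K\delta^{\theta/2-1}$ for $\theta=1$\\
\midrule
\ref{T1} & deterministic or randomized & $\eta^{-2}$ & $\eta^{-2}\delta^{-1/2}$\\
\ref{T2} & deterministic & $\delta^{-2\theta}$ & $\delta^{-5/2}$\\
\ref{T2} & randomized & $\delta^{-\theta}$ & $\delta^{-3/2}$\\
\ref{T3} & deterministic or randomized & $\delta^{-\theta(1-2/q)}$ & $\delta^{-3/2+2/q}$\\
\bottomrule
\end{tabular}
\end{center}
Then the following hold in each row.
\begin{enumerate}
\item\label{main1} Some method solves the task with $n_\reg\lesssim K$ and $n_\Ao\lesssim K\delta^{\theta/2-1}$. It is deterministic, except in the third row.
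\item\label{main2} Every method of the indicated kind that solves the task has both $n_\reg\gtrsim K$ and $n_\Ao\gtrsim K\delta^{\theta/2-1}$.
\end{enumerate}
\end{theorem}

\section{Rates after finitely many iterations}\label{sec:upper}

Throughout this section, Conditions~\ref{cond:A} and~\ref{cond:B} hold with some $\theta\in[0,1]$.

\subsection{Preconditioned descent}

For $0<\al\le1$ let $\Qo_\al=c\,\mathrm{Id}+\Ao^*\Ao/\al$. Its spectrum lies in $[c,2c/\al]$, and
\begin{equation}\label{eq:smooth}
\fun_\al(x+v)\le\fun_\al(x)+\ip{\nabla\fun_\al(x),v}+\tfrac12\ip{v,\Qo_\al v}.
\end{equation}
A shifted Chebyshev polynomial yields a polynomial $p$ of degree $\mathcal O(\al^{-1/2})$ with $\abs{1-tp(t)}\le1/3$ on $[c,2c/\al]$. Hence $\Mo_\al=\frac34p(\Qo_\al)$ satisfies $\frac12\Qo_\al^{-1}\le\Mo_\al\le\Qo_\al^{-1}$. We use the step and the measure of inexactness
\begin{equation}\label{eq:step}
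x^+=x-\Mo_\al\nabla\fun_\al(x),\qquad
e_\al(x)=\bigl(2c\,\ip{\nabla\fun_\al(x),\Mo_\al\nabla\fun_\al(x)}\bigr)^{1/2}.
\end{equation}
Both are obtained with one regularizer call and $\mathcal O(\al^{-1/2})$ operator calls. By \eqref{eq:smooth} and the Cauchy--Schwarz inequality,
\begin{align}
\fun_\al(x^+)&\le\fun_\al(x)-e_\al(x)^2/(4c),\label{eq:descent}\\
\abs{\ip{\nabla\fun_\al(x),v}}&\le e_\al(x)\bigl(\norm v+\al^{-1/2}\norm{\Ao v}\bigr).\label{eq:dual}
\end{align}
Taking $v\in\ker(\Ao)$ shows $\norm{\Po G(x)}\le e_\al(x)$. Finally, if $\Ao z=\Ao\xd$ and $r=\norm{\Ao(x-\xd)}$, then $\delta r\le r^2/4+\delta^2$ gives
\begin{equation}\label{eq:basic}
\ip{\nabla\fun_\al(x),x-z}\ge\frac{3r^2}{4\al}-\frac{\delta^2}{\al}+\ip{G(x),x-z}.
\end{equation}

\subsection{Discrepancy principle}

Let $\al_k=4^{-k}$ and $x^{(-1)}=0$. In stage $k=0,1,\dots$ we start at $x^{(k-1)}$ and iterate \eqref{eq:step} with $\al=\al_k$ until we reach a point $x^{(k)}$ with $e_{\al_k}(x^{(k)})\le\eta$. We return $x_*=x^{(k)}$ for the first $k=k_*$ with $\norm{\Ao x^{(k)}-\yd}\le3\delta$. This method does not use $\theta$.

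The gradient $G$ is of type $(S_+)$ if $z_n\rightharpoonup z$ and $\limsup_n\ip{G(z_n),z_n-z}\le0$ imply $z_n\to z$. This holds if $G$ is the sum of a strongly monotone map and a compact map. An example is a quadratic penalty plus a smooth network whose first layer is a compact operator.

\begin{theorem}[Discrepancy principle]\label{thm:morozov}
Let $0<\eta\le\delta^\theta/2$. Then the method terminates, and the following hold.
\begin{enumerate}
\item\label{mor1} $\norm{\Ao x_*-\yd}\le3\delta$, $\norm{\Po G(x_*)}\le\eta$ and $\abs{\Ds(x_*,\xd)}\lesssim\delta^\theta$.
\item\label{mor2} It makes $\mathcal O(\eta^{-2}\delta^{\theta/2-1})$ operator calls. It makes $\mathcal O(\eta^{-2})$ regularizer calls if $\theta>0$, and $\mathcal O(\eta^{-2}\log(2/\delta))$ if $\theta=0$.
\item\label{mor3} Let $\Ao,\reg,\xd$ be fixed, assume only Condition~\ref{cond:A}, and let $G$ be of type $(S_+)$. Then the distance from $x_*$ to the set of critical solutions of $\Ao x=\Ao\xd$ tends to zero as $\delta,\eta\to0$.
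\end{enumerate}
\end{theorem}

\begin{proof}
Each stage is finite by \eqref{eq:descent}. Let $r_k=\norm{\Ao(x^{(k)}-\xd)}$ and $\Ao z=\Ao\xd$. From \eqref{eq:dual}, \eqref{eq:basic} and Young's inequality we get
\begin{equation}\label{eq:stage}
\frac{r_k^2}{2\al_k}+\ip{G(x^{(k)}),x^{(k)}-z}\le\frac{\delta^2}{\al_k}+\eta\bigl(\norm{x^{(k)}-z}+\eta\bigr).
\end{equation}
Suppose that the method does not stop at stage $k$. Then $r_k>2\delta$, and so
\begin{equation}\label{eq:fail}
\frac{r_k^2}{4\al_k}+\ip{G(x^{(k)}),x^{(k)}-z}\le\eta\bigl(\norm{x^{(k)}-z}+\eta\bigr).
\end{equation}
Take $z=\xd$. With \ref{A2}, \ref{A3} and $\eta\le1/2$ we obtain $r_k^2/(4\al_k)+\reg(x^{(k)})/2\le2c$. Thus $\fun_{\al_{k+1}}(x^{(k)})\lesssim1$. Since also $\fun_1(0)\lesssim1$, the current functional is $\lesssim1$ at every iterate, and all iterates are bounded by \ref{A3}. Now \eqref{eq:fail} and \ref{B2} give $r_k^2/\al_k\lesssim r_k^\theta+\eta\lesssim r_k^\theta$. Therefore
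\begin{equation}\label{eq:alpha}
\al_k\gtrsim r_k^{2-\theta}\ge\delta^{2-\theta},\qquad r_k^2/\al_k\lesssim\al_k^{\theta/(2-\theta)}.
\end{equation}
Hence the method stops, and $\al_*\coloneqq\al_{k_*}\gtrsim\delta^{2-\theta}$.

At the last stage $r_{k_*}\le4\delta$. By \eqref{eq:stage} and \ref{B2} we have $\abs{\ip{G(x_*),x_*-\xd}}\lesssim\delta^\theta$, and by \ref{B1} we have $\abs{\ip{G(\xd),x_*-\xd}}\lesssim\delta^\theta$. This proves \ref{mor1}.

By \eqref{eq:descent}, every stage has $\mathcal O(\eta^{-2})$ steps. The number of operator calls is thus $\lesssim\eta^{-2}\sum_{k\le k_*}\al_k^{-1/2}\lesssim\eta^{-2}\al_*^{-1/2}$. Passing from stage $k$ to stage $k+1$ increases the functional by $\mathcal O(r_k^2/\al_k)$ and needs no new gradient. The number of regularizer calls is therefore $\lesssim\eta^{-2}(1+\sum_{k<k_*}r_k^2/\al_k)$. Now \ref{mor2} follows from \eqref{eq:alpha} and $k_*\lesssim\log(2/\delta)$.

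For \ref{mor3} we take $\theta=0$, consider sequences $\delta,\eta\to0$, and pass to subsequences freely. We claim that $\delta^2/\al_*\to0$. This is clear unless $\al_*\to0$. In that case the points $x'=x^{(k_*-1)}$ are bounded and $\Ao x'\to\Ao\xd$ by \eqref{eq:alpha}. We may thus assume $x'\rightharpoonup z$ with $\Ao z=\Ao\xd$. By \eqref{eq:fail},
\[
\delta^2/(4\al_*)+\ip{G(x'),x'-z}\le\mathcal O(\eta).
\]
Property $(S_+)$ gives $x'\to z$, and the same inequality then gives the claim. Next we may assume $x_*\rightharpoonup\bar x$, where $\Ao\bar x=\Ao\xd$. Inequality \eqref{eq:stage} with $z=\bar x$ and property $(S_+)$ give $x_*\to\bar x$. Hence $\Po G(\bar x)=0$.
\end{proof}

\subsection{A-priori choice and random stopping}

Now fix $\al=\delta^{2-\theta}$. As the initial value we use a classical semi-iterative reconstruction; compare \cite[Chapter~6]{EHN}. For $n=\lceil\al^{-1/2}\rceil$ define a polynomial $\pi$ of degree $n-1$ by $\pi(\sin^2\varphi)=\sin^2(n\varphi)/(n\sin\varphi)^2$. Then $\pi(0)=1$, and on $[0,1]$ we have $0\le\pi\le1$ and $t\pi(t)\le n^{-2}$. Markov's inequality for polynomials gives $1-\pi(t)\le n^2t$. With $g(t)=(1-\pi(t))/t$ and $x_0=g(\Ao^*\Ao)\Ao^*\yd$ we get
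\[
\norm{x_0-\xd}\le c+n\delta\lesssim1,\qquad\norm{\Ao(x_0-\xd)}\le c/n+\delta\lesssim\sqrt\al .
\]
This takes $\mathcal O(\al^{-1/2})$ operator calls. Define $x_{j+1}=x_j^+$ by \eqref{eq:step}.

\begin{theorem}[A-priori choice]\label{thm:apriori}
There is a constant $C\ge1$, depending only on $c,\theta,q$, such that the following hold for every integer $K\ge1$.
\begin{enumerate}
\item\label{ap1} If $K\ge\delta^{-\theta}$ and $J$ is uniformly distributed on $\{0,\dots,K-1\}$, then
\[
\E\norm{\Ao x_J-\yd}^2\lesssim\delta^2,\qquad\E\abs{\Ds(x_J,\xd)}\lesssim\delta^\theta .
\]
\item\label{ap2} If $\eta\le\delta^{\theta/2}$ and $K\ge C\eta^{-2}$, then some $j<K$ satisfies $e_\al(x_j)\le\eta$ and $\norm{\Ao x_j-\yd}\lesssim\delta$.
\item\label{ap3} If $\theta>0$, Condition~\ref{cond:C} holds and $K\ge C\delta^{-\theta(1-2/q)}$, then $\norm{x_K-\xd}\lesssim\delta^{\theta/q}$.
\end{enumerate}
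\end{theorem}

\begin{proof}
Write $E=\delta^\theta=\delta^2/\al$, $v_j=x_j-\xd$, $r_j=\norm{\Ao v_j}$ and
\[
\Delta_j=\ip{v_j,\Mo_\al^{-1}v_j}\asymp\norm{v_j}^2+r_j^2/\al,\qquad
V_j=\Delta_j+2\fun_\al(x_j)-2\fun_\al(\xd).
\]
We have $\fun_\al(x_j)\le\fun_\al(x_0)\lesssim1$ and $\fun_\al(\xd)\lesssim1$. With \ref{A3} this gives $\Delta_j\lesssim1$ and $\abs{V_j}\lesssim1$. Expanding $\Delta_{j+1}$ and using \eqref{eq:descent}, we find
\begin{equation}\label{eq:lyap}
V_{j+1}\le V_j-2\ip{\nabla\fun_\al(x_j),v_j}.
\end{equation}
Since $r^\theta=E(r/\delta)^\theta$ and $r^2/\al=E(r/\delta)^2$, every fixed constant $C_1$ satisfies
\begin{equation}\label{eq:young}
C_1r^\theta\le r^2/(4\al)+\mathcal O(E)\qquad\text{for all }r\ge0 .
\end{equation}

By \ref{B1} and \ref{B2}, $\abs{\Ds(x_j,\xd)}\le\ip{G(x_j),v_j}+\mathcal O(r_j^\theta)$. Together with \eqref{eq:basic} and \eqref{eq:young} this yields
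\[
r_j^2/(2\al)+\abs{\Ds(x_j,\xd)}\le\ip{\nabla\fun_\al(x_j),v_j}+\mathcal O(E).
\]
By \eqref{eq:lyap}, the mean of the right side over $j<K$ is at most $\mathcal O(1/K+E)$. This proves \ref{ap1}. By \eqref{eq:descent} we have $\sum_je_\al(x_j)^2\lesssim1$. For large $C$, at least half of the indices $j<K$ therefore satisfy $e_\al(x_j)\le\eta$, and \ref{ap2} follows from \ref{ap1}.

For \ref{ap3}, integrating \ref{B2} along a segment gives $\reg(x_j)-\reg(\xd)\ge-cr_j^\theta/\theta$. With \eqref{eq:young} we get $\fun_\al(x_j)-\fun_\al(\xd)\ge-\mathcal O(E)$. An upper bound for this difference follows from \eqref{eq:smooth} at $\xd$, \ref{B1} and \eqref{eq:young}. Together they give
\[
\Delta_j\le V_j+\mathcal O(E),\qquad V_j\lesssim\Delta_j+E .
\]
Because $\Delta_j\lesssim1$, we have $\Delta_j^{q/2}\lesssim\min\{\norm{v_j},1\}^q+r_j^2/\al$. Condition~\ref{cond:C}, \eqref{eq:basic}, \eqref{eq:lyap} and \eqref{eq:young} now give
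\[
V_{j+1}\le V_j-c_1\Delta_j^{q/2}+\mathcal O(E)
\]
with a constant $c_1>0$. Hence there are constants $C_2,c_2>0$ such that $V_j\ge C_2E^{2/q}$ implies $V_{j+1}\le V_j-c_2V_j^{q/2}$. In this range, halving a value $V$ takes $\mathcal O(V^{1-q/2})$ steps. So $V_j$ falls below $C_2E^{2/q}$ within $\mathcal O(E^{2/q-1})$ steps. Afterwards it stays below $C_2E^{2/q}+\mathcal O(E)$. Thus $\norm{v_K}^2\lesssim E^{2/q}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,\ref{main1}]
For the first row, use Theorem~\ref{thm:apriori}\,\ref{ap2} and return the iterate of smallest discrepancy among those with $e_\al\le\eta$. The second row is Theorem~\ref{thm:morozov} with $\eta=\delta^\theta/2$. The third follows from Theorem~\ref{thm:apriori}\,\ref{ap1} and Markov's inequality for probabilities. The fourth is Theorem~\ref{thm:apriori}\,\ref{ap3}.
\end{proof}

\section{Converse results}\label{sec:lower}

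We construct problems that consist of $T$ linear chains of length $N$. Crossing a chain takes $N$ operator calls, and getting from one chain to the next takes a regularizer call.

\subsection{The operator}

Let $T,N,m$ be positive integers and $\lambda=T^{-1/2}$. An element $x\in\X$ has blocks $x_{i,j}\in\R^m$ for $1\le i\le T$ and $0\le j\le N+1$. We call $x_i=(x_{i,j})_j$ its $i$-th chain. Choose orthogonal matrices $W_{i,j}$ for $0\le j\le N$ and unit vectors $u_{i,0}$, and set $u_{i,j+1}=W_{i,j}u_{i,j}$. With $\omega_0=\omega_{N+1}=N^{-1/2}$ and $\omega_j=1$ otherwise, define
\[
(\Ao x)_{i,j}=\tfrac13\bigl(\omega_{j+1}x_{i,j+1}-\omega_jW_{i,j}x_{i,j}\bigr),\qquad 0\le j\le N .
\]
Then $\norm\Ao\le2/3$. An element of $\ker(\Ao)$ is determined by its blocks with $j=0$, and these are arbitrary. If $\tilde x\in\ker(\Ao)$ shares these blocks with $x$, then $\omega_j\norm{x_{i,j}-\tilde x_{i,j}}\le3\sqrt{N+1}\,\norm{(\Ao x)_i}$. Since $\sum_{j\ge1}\omega_j^{-2}=2N$, it follows that
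\begin{equation}\label{eq:dist}
\norm{x-\Po x}\le6N\norm{\Ao x}.
\end{equation}

The signals at the two ends of chain $i$ are
\[
a_i(x)=\ip{x_{i,0},u_{i,0}}/\lambda,\qquad b_i(x)=\ip{x_{i,N+1},u_{i,N+1}}/\lambda .
\]
The functionals $\lambda a_i,\lambda b_i$ are orthonormal, and $a_i=b_i$ on $\ker(\Ao)$. Hence
\begin{equation}\label{eq:offset}
\lambda^2\sum_i\bigl(a_i(x)-b_i(x)\bigr)^2\le2\norm{x-\Po x}^2 .
\end{equation}
Let $k_i\in\ker(\Ao)$ be supported on chain $i$ and have first block $u_{i,0}$. Then $a_i(k_i)=b_i(k_i)=1/\lambda$, $\norm{k_i}^2=3$, and $\ip{v,k_i}=3\lambda a_i(v)$ for all $v\in\ker(\Ao)$. The data are $\yd=0$, and the true solution is taken from
\[
\mathcal S=\{\xo,\ \xo+k_1,\ \dots,\ \xo+k_T\},\qquad\xo=6\lambda\sum_ik_i .
\]
Each $\xd\in\mathcal S$ satisfies $\Ao\xd=0$, $\norm\xd\le13$ and $a_i(\xd)=b_i(\xd)\ge6$ for all $i$.

\subsection{The regularizer}

Define $\gamma$ by $\gamma(0)=0$ and $\gamma'(t)=\min\{t_+,1\}$. Then $\gamma'(t)^2\le t\gamma'(t)\le2\gamma(t)\le t_+^2$. We need four more non-decreasing functions.
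\begin{itemize}[topsep=0.5em,itemsep=0em]
\item $\psi$ is smooth, equal to $0$ on $(-\infty,1]$ and equal to $1$ on $[2,\infty)$.
\item $\Phi(t)=\gamma(t+3)-\gamma(t-4)$ has values in $[0,7]$. Its derivative is $1$ on $[-2,4]$ and $0$ on $[5,\infty)$.
\item $h(t)=5/2+\gamma(t-2)$ is convex, with $h'\le1$ and $h(t)\ge t$. It equals $5/2$ for $t\le2$ and $t$ for $t\ge3$.
\item $\sigma(t)=t-\gamma(t-1)$ is at most $3/2$. Its derivative is $1$ for $t\le1$ and $0$ for $t\ge2$.
\end{itemize}
For $s\in(0,1]$, and with the convention $b_0=2$, put
\begin{align*}
f_1&=\lambda^2\sum_{i=1}^T\bigl[7+\gamma(-a_i-1)-\psi(b_{i-1})\Phi(a_i)\bigr],\\
f_2&=2-s^2\sigma(\Gamma/s^2),\qquad\text{where }\ \Gamma=\lambda^2\sum_{i=1}^T\gamma\bigl(a_i-h(b_i)\bigr).
\end{align*}
The gates in $f_1$ are modeled on \cite{CDHS}. The term $f_2$ keeps pushing $a_i$ upwards as long as the signal has not arrived at $b_i$, and $\sigma$ caps this reward. By \eqref{eq:offset},
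\begin{equation}\label{eq:Gamma}
\Gamma(x)\le\norm{x-\Po x}^2 .
\end{equation}

The summands of $f_1$ depend on disjoint sets of coordinates and have bounded, Lipschitz gradients. The same holds for $\Gamma$. As $\lambda^2T=1$, both $\nabla f_1$ and $\nabla\Gamma$ are bounded and Lipschitz with absolute constants. Moreover $\norm{\nabla\Gamma}^2\le4\Gamma$, and $\sigma''$ vanishes outside $[1,2]$. So the term $\sigma''(\Gamma/s^2)\nabla\Gamma\otimes\nabla\Gamma/s^2$ in the weak second derivative of $f_2$ has norm at most $8$. Thus $f=f_1+f_2$ is non-negative, $f(0)\le9$, and $\nabla f$ is bounded and Lipschitz with absolute constants.

Let $\chi$ be a smooth function with values in $[0,1]$ that equals $1$ on $[0,50]$ and $0$ on $[75,\infty)$. Let $\Lambda\ge1$ be an absolute bound for the gradient of $\chi(\norm x)f(x)$, and define
\begin{equation}\label{eq:reg}
\reg(x)=\chi(\norm x)f(x)+\tfrac\Lambda2(\norm x-25)_+^2 .
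\end{equation}
The second term has gradient $\mu(x)x$, where $\mu(x)=\Lambda(1-25/\norm x)_+$. For $\xd\in\mathcal S$ we always have $\mu(x)\ip{x,x-\xd}\ge0$. For $\norm x\ge50$ we have $\mu(x)\ge\Lambda/2$, and therefore
\begin{equation}\label{eq:far}
\ip{G(x),x-\xd}\ge\norm x^2/3,\qquad\norm{\Po G(x)}\ge\Lambda\bigl(\norm{\Po x}/2-1\bigr).
\end{equation}

\begin{lemma}[Admissibility]\label{lem:class}
Let $\xd\in\mathcal S$. Then Condition~\ref{cond:A} holds with an absolute constant, $G(\xd)=0$, and
\[
\forall z\in\X\colon\quad\ip{G(z),\xd-z}\le4\min\{6N\norm{\Ao z},s\}^2 .
\]
\end{lemma}

\begin{proof}
Assumptions \ref{A1} and \ref{A3} and the identity $G(\xd)=0$ follow from the construction. The left side of \ref{A2} is bounded for $\norm z\le75$. For larger $z$ it is non-positive, because the second term of \eqref{eq:reg} is convex and vanishes at $\xd$.

The partial derivative of $f_1$ with respect to any $a_i$ or $b_i$ is non-positive, and it vanishes when that variable is at least $5$. Hence
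\begin{equation}\label{eq:f1}
\text{every coordinate contributes a non-negative term to }\ip{\nabla f_1(z),z-\xd}.
\end{equation}
Let $t_i=a_i(\xd)=b_i(\xd)$, and evaluate $a_i$, $b_i$ and $o_i=a_i-h(b_i)$ at $z$. Convexity of $h$ gives $h'(b_i)(t_i-b_i)\le t_i-h(b_i)$. Thus
\[
\ip{\nabla\Gamma(z),z-\xd}=\lambda^2\sum_i\gamma'(o_i)\bigl[a_i-t_i+h'(b_i)(t_i-b_i)\bigr]\le\lambda^2\sum_i\gamma'(o_i)\,o_i\le2\Gamma(z),
\]
and so
\begin{equation}\label{eq:f2}
\ip{\nabla f_2(z),z-\xd}\ge-2\Gamma(z)\,\sigma'(\Gamma(z)/s^2)\ge-2\min\{\Gamma(z),2s^2\}.
\end{equation}
Together with \eqref{eq:dist}, \eqref{eq:Gamma} and \eqref{eq:f1} this proves the inequality for $\norm z\le50$. For larger $z$ it follows from \eqref{eq:far}.
\end{proof}

The next lemma shows that a point with small discrepancy is not acceptable until the signal has passed all chains. Its first two parts allow $s$ to be much larger than $\lambda$. This is where $f_2$ is needed.

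\begin{lemma}[No premature solutions]\label{lem:front}
Let $\norm x\le50$, $\norm{x-\Po x}\le s$ and $b_T(x)<2$. Let $i$ be the smallest index with $b_i(x)<2$. Then the following hold.
\begin{enumerate}
\item\label{fr1} $\norm{\Po G(x)}\ge\lambda/6$.
\item\label{fr2} $\Ds(x,\xo+k_i)\ge\lambda-2s^2$.
\item\label{fr3} If $s\le\lambda/2$, then $\ip{\nabla f_1(x),x-\xo}\ge3\lambda^2$ and $\Ds(x,\xo)\ge2\lambda^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $G(x)=\nabla f(x)+\mu x$ with $\mu=\mu(x)$. By \eqref{eq:Gamma}, $\Gamma(x)\le s^2$, so that $\sigma'(\Gamma(x)/s^2)=1$. Put $g_j=\ip{\nabla f(x),k_j}$. The contribution of $f_2$ to $g_j$ is $-\lambda\gamma'(a_j-h(b_j))(1-h'(b_j))$. Hence $g_j\le0$ for all $j$, and $g_j=0$ if $\min\{a_j,b_j\}\ge5$. For $j=i$ we have $\psi(b_{i-1})=1$, $h(b_i)=5/2$ and $h'(b_i)=0$. Therefore
\begin{equation}\label{eq:force}
g_i\le-\lambda\bigl[\gamma'(-a_i-1)+\Phi'(a_i)+\gamma'(a_i-5/2)\bigr]\le-\lambda ,
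\end{equation}
because the three terms equal $1$ for $a_i\le-2$, for $-2\le a_i\le4$ and for $a_i\ge4$, respectively.

For \ref{fr1} we have to show that $\mu x$ cannot cancel this force. Let $\xi_j=\lambda a_j(\Po x)=\lambda b_j(\Po x)$ and
\[
I=\{j: g_j\neq0,\ \xi_j>0\},\qquad v=\Po x-\sum_{j\in I}\xi_jk_j .
\]
Then $v$ is the orthogonal projection of $x$ onto a subspace of $\ker(\Ao)$, and $\ip{\nabla f(x),v}=\sum_{j\notin I}g_j\xi_j\ge0$. Thus $\norm{\Po G(x)}\norm v\ge\ip{G(x),v}\ge\mu\norm v^2$. For $j\in I$ we have $0<\xi_j\le5\lambda+\norm{(x-\Po x)_j}$, and so $\norm{x-v}\le1+6\sqrt3<12$. If $\mu>0$, then $\norm x>25$ and hence $\norm v\ge\norm x/2$. In any case $\mu\norm x\le2\norm{\Po G(x)}$. By \eqref{eq:force},
\[
\lambda\le-\ip{G(x),k_i}+\mu\ip{x,k_i}\le3\sqrt3\,\norm{\Po G(x)} .
\]

For \ref{fr2}, we combine \eqref{eq:f1}, \eqref{eq:f2} and \eqref{eq:force} to get
\[
\Ds(x,\xo+k_i)\ge\ip{\nabla f(x),x-\xo}-g_i\ge\lambda-2s^2 .
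\]
For \ref{fr3}, \eqref{eq:offset} gives $a_i<3$. The partial derivative of $f_1$ with respect to $a_i$ is then at most $-\lambda^2$, while $a_i(\xo)=6$. So \eqref{eq:f1} gives the first inequality, and \eqref{eq:f2} gives the second.
\end{proof}

\subsection{What a method can learn}

We now choose the $W_{i,j}$ according to Haar measure and the $u_{i,0}$ uniformly on the unit sphere, all independently. Random directions are used in the same way in \cite{CDHS}, and a related conditioning argument for matrix-vector products appears in \cite{Chewi}.

\begin{lemma}[Slow propagation]\label{lem:info}
Let $1\le L\le T$, and consider a possibly randomized method with $n_\reg<L$ or $n_\Ao<LN$. With probability tending to $1$ as $m\to\infty$, its output $x$ satisfies $\norm x>75$, or $b_i(x)<1$ for all $i\ge L$.
\end{lemma}

\begin{proof}
For $1\le\ell\le T$, let $\reg_\ell$ be obtained from $\reg$ by replacing $b_i$ for $i\ge\ell$ and $a_i$ for $i>\ell$ by zero. It depends only on the vectors $u_{i,0}$ with $i\le\ell$ and $u_{i,N+1}$ with $i<\ell$. By the definition of $f_1$ and $f_2$, we have $\reg=\reg_\ell$ in a neighborhood of every $x$ such that
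\begin{equation}\label{eq:hidden}
\norm x>75,\quad\text{or}\quad\abs{b_i(x)}<1\ \ (i\ge\ell)\ \text{ and }\ \abs{a_i(x)}<1\ \ (i>\ell).
\end{equation}

\emph{Step 1: A simulated run.} We treat the output as one additional regularizer call, and we keep a level $\ell$, which is initially $0$. Operator calls are answered correctly. When a regularizer call is made, we first raise $\ell$ by one if $\ell=0$ or if at least $N$ operator calls have been made since the last raise. Then we answer with $\reg_\ell$ and its gradient. Reaching level $L+1$ would take $L+1$ regularizer calls and $LN$ operator calls. Hence $\ell\le L$ throughout.

It suffices to show that, with probability tending to $1$, every regularizer call of the simulated run satisfies \eqref{eq:hidden} for the level at which it is answered. On this event the simulated run and the true run coincide by induction, and the claim follows.

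\emph{Step 2: Revealing the randomness.} For each $W=W_{i,j}$ we record pairs $(p,p')$ with $p'=Wp$, in which the vectors $p$ are orthonormal. When $W$ is applied to a vector outside their span, we add a pair in which $p$ is the normalized component orthogonal to the span. We call this $p$ \emph{chosen} and $p'=Wp$ \emph{fresh}. An application of $W^*$ is treated symmetrically, with $p'$ chosen and $p$ fresh. An operator call applies each $W_{i,j}$, or each $W_{i,j}^*$, once.

When the level is raised to $\ell$, we reveal $u_{\ell,0}$ and call it fresh. If $\ell>1$, we also compute $u_{\ell-1,N+1}$ by applying the matrices of chain $\ell-1$ in turn. After the run has ended we reveal the remaining $u_{i,0}$ and compute the remaining $u_{i,N+1}$ in the same way.

List all these vectors in order of appearance. Within an operator call, list the chosen vectors before the fresh ones; this is possible because they are determined before the call is answered. For each regularizer call with $\norm x\le75$, also list the blocks $x_{i,0}/75$ and $x_{i,N+1}/75$ as chosen vectors, before the level is raised. All entries have norm at most $1$, and their number is bounded by some $n$ independent of $m$.

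Every answer in the simulated run is determined by the seed and the entries listed so far. Given these, the $W_{i,j}$ are independent, and each is uniformly distributed among the orthogonal matrices consistent with its recorded pairs. This follows by induction from the invariance of Haar measure. So each fresh vector, given the past, is uniform on the unit sphere of a subspace of dimension at least $m-n$. Its squared inner product with an earlier entry has mean at most $1/(m-n)$. Put $\zeta=m^{-1/4}$. With probability tending to $1$,
\begin{equation}\label{eq:fresh}
\abs{\ip{p,w}}\le\zeta\quad\text{for every fresh entry $p$ and every earlier entry $w$.}
\end{equation}

\emph{Step 3: Expansion into paths.} Assume \eqref{eq:fresh}, and let a call with $\norm x\le75$ be answered at level $\ell$. For $i>\ell$, the fresh vector $u_{i,0}$ is listed after the blocks of $x$, so $\abs{a_i(x)}\le75\zeta/\lambda$. Now let $i\ge\ell$ and $w=x_{i,N+1}/75$. At the end, each $u_{i,j}$ with $j\le N$ lies in the span of the vectors $p$ recorded for $W_{i,j}$. Hence
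\[
\ip{u_{i,N+1},w}=\sum\ip{u_{i,0},p_0}\ip{p_0',p_1}\cdots\ip{p_{N-1}',p_N}\ip{p_N',w},
\]
where the sum runs over all choices of one recorded pair $(p_j,p_j')$ for each $W_{i,j}$.

Suppose that all factors of some term exceed $\zeta$ in modulus. Since $u_{i,0}$ is fresh, \eqref{eq:fresh} shows that $p_0$ is listed later and is not fresh. Hence $p_0'$ is fresh and is listed after $p_0$. Repeating this argument, we find that
\[
u_{i,0},\ p_0,\ p_0',\ p_1,\ \dots,\ p_N',\ w
\]
appear in this order, with all $p_j$ chosen and all $p_j'$ fresh. As $i\ge\ell$, the computation of $u_{i,N+1}$ takes place after $w$ is listed. So all these pairs come from operator calls, and by the ordering within a call they come from $N+1$ different ones. But fewer than $N$ operator calls lie after the entry $u_{i,0}$ and before the entry $w$, by the rule for raising the level. This is a contradiction.

Every term is therefore at most $\zeta$ in modulus, and $\abs{b_i(x)}\le75n^{N+1}\zeta/\lambda$. For large $m$ this gives \eqref{eq:hidden}.
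\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,\ref{main2}]
\emph{Tasks \ref{T1} and \ref{T2}.} Put
\[
\eps=\tau\delta,\qquad E=\tau\delta^\theta,\qquad N=\lfloor\eps^{\theta/2-1}/6\rfloor,\qquad s=6N\eps .
\]
For small $\delta$ we have $N\asymp\delta^{\theta/2-1}$ and $s^2\le\eps^\theta\le\min\{E,1\}$. Moreover,
\[
4\min\{6N\norm{\Ao z},s\}^2\le144N^2\eps^{2-\theta}\norm{\Ao z}^\theta\le4\norm{\Ao z}^\theta .
\]
By Lemma~\ref{lem:class}, Conditions~\ref{cond:A} and~\ref{cond:B} hold for every $\xd\in\mathcal S$ with an absolute constant. Let $T=\lfloor\lambda_0^{-2}\rfloor$, where $\lambda_0$ is $7\eta$ in the first row, $4E$ in the second and $2\sqrt E$ in the third. Then $T\asymp K$ and $\lambda\ge\lambda_0$.

Suppose that $n_\reg<T$ or $n_\Ao<TN$. Apply Lemma~\ref{lem:info} with $L=T$ and large $m$. By Fubini's theorem we can fix the $W_{i,j}$ and $u_{i,0}$ such that, with probability greater than $1/2$, the output $x$ has $\norm x>75$ or $b_T(x)<1$. We show that such an output fails.

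We may assume $\norm{\Ao x}\le\eps$, so that $\norm{x-\Po x}\le s\le1$ by \eqref{eq:dist}. If $\norm x\ge50$, both tasks fail for $\xd=\xo$ by \eqref{eq:far}. Otherwise Lemma~\ref{lem:front} applies. In the first row, $\norm{\Po G(x)}\ge7\eta/6$. In the third row $s\le\lambda/2$, and so $\Ds(x,\xo)\ge8E$. In both rows the method fails for $\xd=\xo$. In the second row the method is deterministic, and its output is the same for all $\xd\in\mathcal S$. We choose $\xd=\xo+k_i$ with $i$ as in Lemma~\ref{lem:front} and obtain $\Ds(x,\xd)\ge2E$. Hence every method that solves the task has $n_\reg\ge T$ and $n_\Ao\ge TN$.

\emph{Task \ref{T3}.} In \eqref{eq:reg} we now take $f=f_1+f_3$, where
\[
f_3(x)=\lambda^2-\lambda^2\psi(b_T(x))\bigl(1-10^{-4}\norm{x-\xo}^2\bigr).
\]
For $\norm x\le75$, the last factor lies in $[0,1]$, and $\nabla f_3$ is bounded and Lipschitz with absolute constants. As before we have Condition~\ref{cond:A}, $G(\xo)=0$ and \eqref{eq:far}. Since $f_3$ is constant on $\{b_T<1\}$, Lemma~\ref{lem:info} holds with the same proof. Moreover,
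\[
\ip{\nabla f_3(z),z-\xo}\ge2\cdot10^{-4}\lambda^2\psi(b_T(z))\norm{z-\xo}^2\qquad\text{for }\norm z\le50 .
\]
We combine this with \eqref{eq:f1} and with the first inequality of Lemma~\ref{lem:front}\,\ref{fr3}. For $\norm z\le50$ we obtain $\ip{G(z),z-\xo}\ge0$ and, by \eqref{eq:dist},
\begin{equation}\label{eq:alt}
\ip{G(z),z-\xo}\ge10^{-4}\lambda^2\norm{z-\xo}^2\quad\text{or}\quad\norm{\Ao z}\ge\lambda/(12N).
\end{equation}

Now put
\[
d=\tau\delta^{\theta/q},\qquad T=\lfloor d^{2-q}\rfloor\asymp K,\qquad N=\lfloor d^{q/2-q/\theta}\rfloor\asymp\delta^{\theta/2-1}.
\]
We use the regularizer $d^2\reg(\cdot/d)$, with gradient $G_d$, and the solution $\xd=d\xo$. As $d\le1$, Condition~\ref{cond:A} and \ref{B1} hold with an absolute constant. Let $\norm z\le50d$, so that $\norm{z-\xd}\le63d$. Since $\lambda^2\ge d^{q-2}$, the two alternatives in \eqref{eq:alt} give
\[
\ip{G_d(z),z-\xd}\ge10^{-4}63^{2-q}\norm{z-\xd}^q\quad\text{or}\quad
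12\norm{\Ao z}^\theta\ge d^q\ge63^{-q}\norm{z-\xd}^q .
\]
For $\norm z\ge50d$, \eqref{eq:far} gives $\ip{G_d(z),z-\xd}\ge\norm z^2/3$. Thus Condition~\ref{cond:C}, and with it \ref{B2}, holds with a constant that depends only on $q$.

Let $L=\lceil T/2\rceil$ and suppose that $n_\reg<L$ or $n_\Ao<LN$. Apply Lemma~\ref{lem:info} to the rescaled method. For some realization, with probability greater than $1/2$, the output has $\norm{x/d}>75$, or $b_i(x/d)<1$ for at least $T/2$ indices $i$. Since $b_i(\xo)=6$, either case gives $\norm{x-\xd}>3d>\tau\delta^{\theta/q}$, and the method fails.
\end{proof}

\begin{remark}[Injective operators]
The lower bounds for \ref{T2} and \ref{T3} do not rely on non-uniqueness of the solution. Replace $\Ao$ by the injective operator $x\mapsto(\Ao x,\delta x/13)$. Its norm is at most $1$, the data $\yd=0$ have noise level at most $\delta$, and a call to it can be simulated by one call to $\Ao$. All image norms can only grow, so the three conditions and the proofs remain valid.
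\end{remark}

\section{Conclusion}\label{sec:conclusion}

For coercive, relatively subdifferentiable regularizers with Lipschitz gradient, we have determined the black-box cost of approximate critical solutions. Under a source condition and a global inequality on the non-convexity, we have also determined the cost of the Bregman rates of \cite{OH23}, and under an additional growth condition the cost of rates in norm. In each case the costs of non-convexity and of ill-posedness multiply. For the Bregman rates, a sequential discrepancy principle is optimal among deterministic methods, and random stopping saves a factor $\delta^{-\theta}$.

The lower bounds are worst-case statements. The hard problems depend on $\delta$, and their dimension grows with the budget of the method. The results therefore do not exclude faster methods for a fixed problem, for regularizers with higher smoothness, or for networks whose structure is available to the method. Finding the optimal cost in these settings, and for non-smooth regularizers, remains open.

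\end{document}
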